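# Tight Size Bounds for Linear Formulations of the Balanced Vertex k-Separator Problem on Paths

Claude

*Autonomous unpublished manuscript*

***Abstract*—A balanced vertex k-separator of a graph is a vertex set whose removal leaves k mutually non-adjacent classes with cardinalities differing by at most q. We study how many inequalities are needed to describe the associated polytope when arbitrary auxiliary variables are allowed. For fixed k ≥ 2 and ε > 0, and for all q ≤ (1−ε)n, we prove that the answer for the path on n vertices is Θ(nᵏ). Thus no exact linear formulation improves on dynamic programming by more than a constant factor. For fixed k and q, we also obtain the worst-case lower bound $n^{k-1-o(1)}$ on every subgraph-closed class of unbounded vertex integrity. On the remaining subgraph-closed classes, linear size suffices by a theorem of Eisenbrand and Rothvoss. The bounds use no complexity assumption.**

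## I. Introduction

Separator problems ask for a few vertices whose deletion breaks a graph into independent parts. They arise, for instance, when a sparse system of equations is distributed over several processors, which should receive similar loads. In the *Balanced Vertex k-Separator Problem* (BVKSP), we are given a graph $G=(V,E)$ on $n$ vertices and integers $k\ge2$, $q\ge0$. We look for disjoint, possibly empty classes $V_1,\dots,V_k$ that cover as many vertices as possible. No edge may join two classes, and their cardinalities may differ by at most $q$.

Cornaz et al. [6] gave a compact model for the BVKSP, described facets of its integer hull $P(G,k,q)$, and proposed an exponential-size model with polynomial pricing. In their experiments, the compact models slowed down markedly as $k$ grew, while $q$ had little effect. They left further strengthening as future work. Related polyhedral studies replace the balance condition by capacities [3] or by nonemptiness [7].

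The limits of such strengthening are measured by extension complexity [17]. Superpolynomial lower bounds are known for knapsack [14], makespan scheduling [16] and connected multiway cut [10] polytopes. For knapsack polytopes with $m$ items, the bound is now $2^{\Omega(m)}$ [13]. These bounds have unspecified constants in the exponent, so reductions from them do not identify the degree of a polynomial bound for fixed $k$. Sharp exponents are known for the running time of some $k$-machine scheduling problems, under the Strong Exponential Time Hypothesis [4]. The closest unconditional result we know is due to Kwan, Sauermann and Zhao [11]. They construct polytopes with at most $N$ vertices, dimension $N^{o(1)}$ and extension complexity $N^{1-o(1)}$.

This paper determines the extension complexity of $P(G,k,q)$ on paths up to a constant factor, for fixed $k$ and $q\le(1-\varepsilon)n$. Section II gives a formulation of size $O(n^k)$. Section III constructs 0/1 polytopes for which listing all vertices is an optimal formulation, up to a constant factor. Section IV embeds them in $P(G,k,q)$ to prove the matching lower bound (Proposition 6), which is our main result. It then treats the exponential-size model of [6] and subgraph-closed classes. We first fix the notation.

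Let $K=\{1,\dots,k\}$, and let $x_v^i=1$ mean that $v\in V_i$. Then $P(G,k,q)$ is the convex hull of the binary solutions of

$$\sum_{i\in K}x_v^i\le1\qquad v\in V,\tag{1}$$

$$x_u^i+x_v^j\le1\qquad uv\in E,\ i\ne j\in K,\tag{2}$$

$$\sum_{v\in V}(x_v^i-x_v^j)\le q\qquad i\ne j\in K.\tag{3}$$

The *label* of a vertex is the index of its class, or $0$ if it is deleted. A *formulation* of a polytope $P$ is a system of linear equations and inequalities whose solution set is mapped onto $P$ by an affine map. Its *size* is its number of inequalities, and $\operatorname{xc}(P)$ is the minimum size. Passing to a face or to an affine image does not increase $\operatorname{xc}$. We write $\|\alpha\|$ for the distance from $\alpha\in\mathbb R$ to the nearest integer, and $e(\alpha)=\exp(2\pi\sqrt{-1}\,\alpha)$.

## II. Network flow formulation

The upper bound is the usual translation of a dynamic program into a flow model [12].

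**Proposition 1:** If $G$ has pathwidth at most $w$, then
$$\operatorname{xc}(P(G,k,q))\le n(k+1)^{w+1}(2n+1)^{k-1}.$$

*Proof:* For an ordering $v_1,\dots,v_n$ of $V$, let $B_r$ be the set of vertices among $v_1,\dots,v_r$ with a neighbor among $v_{r+1},\dots,v_n$. By [9], some ordering has $|B_r|\le w$ for all $r$.

Build a layered network. A node of layer $r$ records the labels on $B_r$ and the current differences $|V_i|-|V_k|$, $i<k$. An outgoing arc gives $v_{r+1}$ a label compatible with those of its earlier neighbors, which all lie in $B_r$. The sinks are the nodes of layer $n$ that satisfy (3).

Source–sink paths correspond to feasible solutions, so the unit flow polytope maps onto $P(G,k,q)$. It has one inequality per arc. ∎

For $q\ge n$ the differences need not be recorded, and the size drops to $O(n)$ for fixed $k$ and $w$. The lower bounds below are therefore caused by the balance constraints.

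## III. Lower bound for an auxiliary polytope

Fix $d\ge2$ and put $t=2d-1$. Let $H$ be the $(d-1)\times t$ matrix with entries $H_{ij}=j^{i-1}$. Its kernel has dimension $d$.

Let $X$ be a finite nonempty set of integer solutions of a system $Hy=b$. Encode $y\in X$ by the binary vector $\chi(y)$ with $\chi(y)_{j,a}=1$ if and only if $y_j=a$, and define
$$Q(X)=\operatorname{conv}\{\chi(y):y\in X\}.$$

**Proposition 2:** There is a constant $c_d>0$, depending only on $d$, such that $\operatorname{xc}(Q(X))+1\ge c_d|X|$.

We attach a random valid inequality to each point of $X$. We then show that one inequality of a formulation can account for only a bounded number of them, in expectation.

The framework is the rectangle covering argument of [17]. We also use intersecting codes [5] and standard Fourier estimates for Bohr sets [15]. The choice of a dense affine subspace in Proposition 5 is analogous to the passage to a spread subfamily in [1].

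### A. A family of valid inequalities

Fix a prime $p>t$, and let $C=\{c\in\mathbb F_p^t:Hc=0\}$ and $C^*=C\setminus\{0\}$. Any $d-1$ columns of $H$ form a Vandermonde matrix that is invertible modulo $p$. Hence

$$|\operatorname{supp}c|\ge d>t/2\qquad\text{for all }c\in C^*.\tag{4}$$

Put $\delta=1/(p\,t^{d-1})$. For real $\alpha$ and $a\in\mathbb F_p$, write $[\alpha]=a$ if $\|\alpha-a/p\|<\delta$. There is at most one such $a$. If there is none, $[\alpha]$ is undefined. We apply this notation to vectors coordinatewise. For $\alpha\in\mathbb R^t$,

$$H\alpha=0\text{ and }[\alpha]\text{ is defined}\quad\Longrightarrow\quad[\alpha]\in C.\tag{5}$$

Indeed, write $\alpha=c/p+\sigma$ with $c\in\mathbb Z^t$ and all $|\sigma_j|<\delta$. The row sums of $H$ are at most $t^{d-1}$. Thus the integer vector $Hc=-pH\sigma$ has entries of absolute value less than $1$, and so it vanishes.

Let $I=C^*\times\{1,\dots,t^2+1\}$. We call its elements *tests*. The tests with first component $c$ form the *block* of $c$. For $c\in C$ and $i\in I$, put $\pi^c(i)=c$ if $i$ is in the block of $c$, and $\pi^c(i)=0$ otherwise. In particular, $\pi^0$ is identically zero.

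Fix $\theta\in[0,1)^I$ and a position $j\le t$. Let $c\in C$ be such that $c=0$ or $c_j\neq0$. An integer $a$ has *type $c$ at position $j$* if
$$[\theta_i a]=\pi^c(i)_j\qquad\text{for all but at most $t$ tests }i.$$
The patterns of two different types disagree on a whole block. Since $t^2+1>2t$, an integer has at most one type at each position. Define

$$f_j(a)=\begin{cases}0&\text{if $a$ has type $0$ at position $j$},\\-1/|\operatorname{supp}c|&\text{if $a$ has type $c\ne0$ at position $j$},\\t&\text{if $a$ has no type at position $j$}.\end{cases}$$

For $y,z\in X$, let

$$F_z(y)=1+\sum_{j=1}^t f_j(y_j-z_j).\tag{6}$$

For fixed $z$, this is an affine function of $\chi(y)$.

**Proposition 3:** For every $\theta$ and $z\in X$, we have $F_z\ge0$ on $X$ and $F_z(z)=1$. Moreover, $F_z(y)=0$ if there is $c\in C^*$ such that $[\theta_i(y-z)]=\pi^c(i)$ for all but at most $t$ tests $i$.

*Proof:* The integer $0$ has type $0$ at every position, so $F_z(z)=1$. Let $y\in X$. If some $y_j-z_j$ has no type, then $F_z(y)\ge1+t-(t-1)>0$.

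Otherwise, for $c\in C^*$, let $J_c\subseteq\operatorname{supp}c$ be the set of positions $j$ at which $y_j-z_j$ has type $c$. At most $t^2$ tests are exceptional for some position. So the block of $c$ contains a test $i$ that is exceptional for none. For this test, $[\theta_i(y-z)]$ agrees with $c$ on $J_c$ and is zero elsewhere.

By (5) and (4), either $J_c=\emptyset$ or $|J_c|>t/2$. The sets $J_c$ are disjoint, so at most one is nonempty. Consequently,
$$F_z(y)=1-\sum_{c\in C^*}\frac{|J_c|}{|\operatorname{supp}c|}\ge0.$$

Under the last hypothesis, the positions in $\operatorname{supp}c$ have type $c$ and all others have type $0$. This gives $F_z(y)=0$. ∎

### B. Finding tight points

From now on, the $\theta_i$ are independent and uniform on $[0,1)$. Put $\eta=\delta^t$. We first analyze a single test.

**Proposition 4:** Let $U\subseteq\mathbb R^t$ be a linear subspace and let $\alpha\in U$. Let $W\subseteq U\cap\mathbb Z^t$ be finite and nonempty, with at most $\rho|W|$ points in any proper affine subspace of $U$. For $\vartheta$ uniform on $[0,1)$, let
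$$W'=\{w\in W:\|\vartheta w_j-\alpha_j\|<\delta\text{ for all }j\}.$$
Then $\Pr\big(|W'|<\eta|W|/2\big)\le4\rho/\eta^2$.

*Proof:* Consider the periodic function $g(u)=\prod_{j=1}^t\max(0,1-\|u_j\|/\delta)$. Its Fourier coefficients are
$$\hat g(\xi)=\prod_{j=1}^t\delta\Big(\frac{\sin\pi\delta\xi_j}{\pi\delta\xi_j}\Big)^2,\qquad\xi\in\mathbb Z^t,$$
where the quotient is read as $1$ when $\xi_j=0$. They are nonnegative, their sum is $g(0)=1$, and $\hat g(0)=\eta$.

Put $\varphi_\xi(\vartheta)=|W|^{-1}\sum_{w\in W}e(\vartheta\,\xi\cdot w)$. Then
$$\frac{|W'|}{|W|}\ge\frac1{|W|}\sum_{w\in W}g(\vartheta w-\alpha)=\sum_{\xi}\hat g(\xi)\,e(-\xi\cdot\alpha)\,\varphi_\xi(\vartheta).$$

If $\xi$ is orthogonal to $U$, its term equals $\hat g(\xi)$. These terms contribute at least $\eta$ in total.

For any other $\xi$, the level sets of $w\mapsto\xi\cdot w$ are proper affine subspaces of $U$. Hence
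$$\mathbb E|\varphi_\xi|^2=\frac{|\{(w,w')\in W^2:\xi\cdot w=\xi\cdot w'\}|}{|W|^2}\le\rho.$$
By the triangle inequality in $L^2$, the sum $R$ of these remaining terms satisfies $\mathbb E|R|^2\le\rho$. The event in the statement forces $|R|>\eta/2$, and Markov's inequality gives the bound. ∎

**Proposition 5:** There is a constant $A=A(d)\ge1$ such that every nonempty $S\subseteq X$ contains a point $z$ with
$$\Pr(F_z\text{ has no zero in }S)\le A/|S|^2.$$

*Proof:* We may assume $|S|\ge2$. Among the affine subspaces of positive dimension spanned by points of $S$, choose $\Lambda$ maximizing
$$\kappa=|S\cap\Lambda|^{1/\dim\Lambda}.$$
The affine hull of $S$ has dimension at most $d$, so $\kappa^d\ge|S|$. Put $T=S\cap\Lambda$. By maximality, a proper affine subspace of $\Lambda$ contains at most $\kappa^{\dim\Lambda-1}=|T|/\kappa$ points of $T$.

Take any $z\in T$ and put $U=\Lambda-z\subseteq\ker H$. Divide a nonzero vector of $T-z$ by the greatest common divisor of its entries. This gives an integer vector $v\in U$ whose residue $c$ modulo $p$ belongs to $C^*$.

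Start with $W=T-z$ and process the tests in a fixed order. At test $i$, form $W'$ as in Proposition 4, with $\vartheta=\theta_i$. Use $\alpha=v/p$ if $i$ is in the block of $c$, and $\alpha=0$ otherwise. If $|W'|\ge\eta|W|/2$, replace $W$ by $W'$. Otherwise keep $W$ and say that the test *fails*.

Throughout the process, $|W|\ge\gamma|T|$, where $\gamma=(\eta/2)^{|I|}$. Hence Proposition 4 always applies with $\rho=1/(\gamma\kappa)$. Conditionally on the earlier tests, each test fails with probability at most $4/(\eta^2\gamma\kappa)$. The probability of at least $t+1=2d$ failures is therefore at most
$$2^{|I|}\Big(\frac4{\eta^2\gamma}\Big)^{2d}\kappa^{-2d}\le\frac A{|S|^2},\qquad A=2^{|I|}\Big(\frac4{\eta^2\gamma}\Big)^{2d}.$$

Suppose that at most $t$ tests fail, and take $w$ in the final set $W$, which is nonempty. Then $[\theta_iw]=\pi^c(i)$ at every test that did not fail. By Proposition 3, the point $z+w\in S$ is a zero of $F_z$. ∎

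### C. Proof of Proposition 2

For $S\subseteq X$, let $\nu(S)$ be the number of points $z\in S$ such that $F_z$ has no zero in $S$. Remove the points of $S$ one at a time, each time choosing the point that Proposition 5 gives for the remaining set. This order does not depend on $\theta$. A function with no zero in $S$ has none in the remaining set, so

$$\mathbb E\,\nu(S)\le A\sum_{N\ge1}N^{-2}\le2A.\tag{7}$$

Consider a formulation of $Q(X)$ of size $r$. Let $s_1,\dots,s_r$ be the slacks of its inequalities, and put $s_0=1$. For each $y\in X$, choose a feasible preimage $\hat y$ of $\chi(y)$. Define
$$S_l=\{y\in X:s_l(\hat y)>0\},\qquad l=0,\dots,r.$$
These sets do not depend on $\theta$.

Fix $\theta$ and $z$. By Proposition 3 and Farkas' lemma, there are $\mu_l\ge0$ such that $F_z(y)=\sum_l\mu_ls_l(\hat y)$ for all $y\in X$. Since $F_z(z)=1$, some $l$ has $\mu_l>0$ and $z\in S_l$. Then $F_z$ has no zero in $S_l$.

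Thus $|X|\le\sum_{l=0}^r\nu(S_l)$ for every $\theta$. Taking expectations and using (7) gives $|X|\le2A(r+1)$. ∎

We use Proposition 2 for the sets
$$X_L=\{y\in\{0,\dots,2L\}^t:Hy=b\},\qquad b=L\,H\mathbf 1.$$
Fix $d$ independent integer vectors in $\ker H$. Adding to $L\mathbf 1$ their integer combinations, with coefficients bounded by a small constant times $L$, gives $\Omega(L^d)$ points of $X_L$. Hence, for fixed $d$,

$$\operatorname{xc}(Q(X_L))=\Omega(L^d).\tag{8}$$

## IV. Lower bounds for the separator polytope

### A. Paths

**Proposition 6:** For every $k\ge2$ there are $c,\ell_0>0$ with the following property. If $q\ge0$ and $G$ has an induced path on $\ell\ge q+\ell_0$ vertices, then
$$\operatorname{xc}(P(G,k,q))\ge c\,(\ell-q)^k.$$
In particular, for fixed $k\ge 2$ and $\varepsilon>0$, the path $P_n$ satisfies
$$\operatorname{xc}(P(P_n,k,q))=\Theta(n^k)\qquad\text{uniformly for }0\le q\le(1-\varepsilon)n.$$

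*Proof:* Take $d=k$ in Section III, so that $H$ has one row for each $i<k$. Let $h_j$ be the sum of column $j$ of $H$, and put
$$h=\sum_{j=1}^t h_j,\qquad L=\Big\lfloor\frac{\ell-q-3k}{(k+2)h}\Big\rfloor.$$
Note that $\sum_ib_i=Lh$. We select subpaths of the induced path, separated by unused vertices, and give each of their vertices a *color* in $K$.

- For each $j\le t$, take a subpath $u_1v_1u_2v_2\dots u_mv_m$ with $m=2Lh_j$. All its vertices $v_s$ have color $k$. Its vertices $u_s$ are split into $2L$ consecutive groups of $h_j$. Each group contains $H_{ij}$ vertices of color $i$, for every $i<k$.
- For each $i<k$, take a padding subpath with $Lh-b_i$ vertices of color $i$. Take one more with $q$ vertices of color $k$.

This requires at most $(k+2)Lh+q+3k\le\ell$ vertices. We now pass to a face of $P(G,k,q)$ in four steps.

1. Set $x_v^i=0$ unless $v$ has color $i$, and write $x_v$ for the remaining variable of a colored vertex. Set $x_v=1$ on the padding.
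2. Impose $x_{u_s}+x_{v_s}=1$ for all $s$. This makes inequalities of type (2) tight.
3. On the face obtained so far, (2) gives $x_{u_{s+1}}\le1-x_{v_s}=x_{u_s}$. Impose equality whenever $u_s$ and $u_{s+1}$ belong to the same group.
4. Impose $|V_k|-|V_i|=q$ for all $i<k$. This makes inequalities of type (3) tight.

After step 3, a binary point is determined by a vector $y\in\{0,\dots,2L\}^t$. On subpath $j$, it selects the vertices $u_s$ of the first $y_j$ groups and the vertices $v_s$ with the remaining indices. Every such $y$ gives a point satisfying (1) and (2), because the path is induced. With $\Delta=Hy-b$, the class sizes are
$$|V_i|=Lh+\Delta_i\quad(i<k),\qquad|V_k|=Lh+q-\sum_{l<k}\Delta_l.$$
Step 4 therefore says that $\Delta_i=-\sum_l\Delta_l$ for all $i$, which is equivalent to $\Delta=0$. In that case all inequalities (3) hold. So the vertices of the face correspond exactly to the points of $X_L$.

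Let $g_{j,a}$ be the common value of the variables in group $a$ of subpath $j$, with $g_{j,0}=1$ and $g_{j,2L+1}=0$. Then $\chi(y)_{j,a}=g_{j,a}-g_{j,a+1}$. Hence $Q(X_L)$ is an affine image of the face, and (8) gives the lower bound. Proposition 1 with $w=1$ gives the upper bound for $P_n$. ∎

For fixed $k$ and $\varepsilon$, the same two propositions give $\Theta(n^k)$ for all graphs of bounded pathwidth that have an induced path on at least $q+\varepsilon n$ vertices.

### B. Consequence for the exponential-size formulation

The second model of [6] has a variable $z_S^i$ for each $S\subseteq V$ and $i\in K$, with $\sum_Sz_S^i=1$. Its other linear constraints involve only the aggregates
$$x_v^i=\sum_{S\ni v}z_S^i,\qquad y_e^i=\sum_{S\cap e\ne\emptyset}z_S^i.$$

**Proposition 7:** Fix $k\ge2$ and $\varepsilon>0$, and let $G=P_n$ and $q\le(1-\varepsilon)n$. Suppose that linear constraints in $x$, $y$ and new continuous variables are added to the relaxation of this model, so that it projects onto $P(G,k,q)$. Then $\Omega(n^k)$ inequalities have been added. This holds whether or not the empty set is allowed as a column.

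*Proof:* For each $i$, the vectors $(x^i,y^i)$ arising from convex combinations of columns are the images of unit flows in a network with $O(n)$ arcs. A node records a position on the path, whether that vertex is in $S$, and whether $S$ is nonempty so far. The other constraints number $O(n)$.

With $r$ added inequalities, we thus obtain a formulation of $P(G,k,q)$ of size $r+O(n)$. Proposition 6 gives $r=\Omega(n^k)$. ∎

### C. Subgraph-closed classes

Long paths are not needed for the exponent to grow with $k$.

**Proposition 8:** Fix $k\ge2$, $q\ge0$ and $\varepsilon>0$. For all large $n$, some star forest $G$ on $n$ vertices has $\operatorname{xc}(P(G,k,q))\ge n^{k-1-\varepsilon}$.

*Proof:* Fix an integer $r\ge1$, and take $d=(k-1)r+1$ in Section III. The polytope $Q(X_L)$ is the convex hull of the binary solutions of

$$\sum_a\zeta_{j,a}=1\quad(j\le t),\qquad\sum_{j,a}aH_{lj}\,\zeta_{j,a}=b_l\quad(l\le d-1).\tag{9}$$

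There are $N=t(2L+1)$ variables. We pack (9) into $k-1$ equations by the usual digit encoding (cf. [14]). Put $B=2Lt^{d-1}+1$ and, for $i<k$,

$$M_{i,(j,a)}=1+(N+1)\Big((t+1)^{j-1}+(t+1)^t\sum_{l=1}^rB^{l-1}aH_{(i-1)r+l,\,j}\Big),$$

$$\beta_i=t+(N+1)\Big(\sum_{j=1}^t(t+1)^{j-1}+(t+1)^t\sum_{l=1}^rB^{l-1}b_{(i-1)r+l}\Big).$$

Clearly (9) implies $M\zeta=\beta$. Conversely, let $\zeta$ be a binary solution of $M\zeta=\beta$. Reduction modulo $N+1$ shows that it has exactly $t$ ones. The left-hand sides in (9) are then smaller than $t+1$ and $B$, respectively. No carries occur, and comparing digits gives (9).

For each variable $\zeta_s$, take a star with a center of color $k$ and $M_{is}-1\ge1$ leaves of color $i$, for every $i<k$. Let $R=\max_i\beta_i$. Add $R+q$ isolated vertices of color $k$, and $R+N-\beta_i$ isolated vertices of color $i$ for every $i<k$.

As before, allow each vertex only in the class of its color, and select all the isolated vertices. Make (2) tight on every edge. Each star then selects either all its leaves ($\zeta_s=1$) or only its center ($\zeta_s=0$). It contributes $M_{is}\zeta_s-1$ to $|V_i|-|V_k|$, so
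$$|V_k|-|V_i|=q+\beta_i-(M\zeta)_i.$$
Requiring these differences to equal $q$ gives a face that maps onto $Q(X_L)$.

The forest has $O(L^{r+2})$ vertices. Choose $L=\Theta(n^{1/(r+2)})$, and add unused isolated vertices to reach $n$. By (8), the extension complexity is $\Omega(n^{(k-1)r/(r+2)})$. It remains to take $r$ large. ∎

The *vertex integrity* of $G$ is the minimum, over $Z\subseteq V$, of $|Z|$ plus the order of a largest component of $G-Z$. The next statement shows where the lower bounds stop. Its first part is only an application of the following theorem of Eisenbrand and Rothvoss [8, Theorem 1 and Remark 1].

*For every integer matrix $A$ there are a positive integer $D$ and matrices $B,C$ with the following property. For each residue class of integer vectors $b$ modulo $D$, there is a vector $f$ such that the integer hull of $\{m:Am\le b\}$ is $\{m:Bm\le f+Cb\}$ for all $b$ in the class.*

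**Proposition 9:** Fix $k\ge2$ and $q\ge0$. Let $\mathcal G$ be an infinite class of graphs closed under taking subgraphs. Let $\psi(n)$ be the maximum of $\operatorname{xc}(P(G,k,q))$ over its $n$-vertex members.

1. If $\mathcal G$ has bounded vertex integrity, then $\psi(n)=O(n)$.
2. Otherwise, $\psi(n)\ge n^{k-1-o(1)}$.
3. If $\mathcal G$ contains all paths and has bounded pathwidth, then $\psi(n)=\Theta(n^k)$.

*Proof:* Part 3 follows from Propositions 1 and 6.

For part 2, suppose that $\mathcal G$ omits some path and some star forest. Then, for some $r$, no member contains $P_r$ or $r$ disjoint copies of $K_{1,r}$. In a member of $\mathcal G$, delete a maximal family of disjoint copies of $K_{1,r}$. This removes fewer than $r(r+1)$ vertices. The rest has maximum degree below $r$ and no $P_r$, so its components have at most $r^r$ vertices.

A class of unbounded vertex integrity therefore contains all paths or all star forests, and Proposition 6 or 8 applies.

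For part 1, suppose that $Z$ and all components of $G-Z$ have at most $s$ vertices. The convex hull of a union of polytopes has a formulation whose size is at most the sum of their sizes plus their number [2]. So we may fix the labels on $Z$.

Treat each component as an *item*, whose *options* are its labelings compatible with (2). For each $i\in K$, add $q$ dummy items, each of which may add one element to $V_i$. Then (3) holds exactly when the dummies can equalize all class sizes.

Let $\omega$ be the incidence vector of a choice of one option per item. Equality of the class sizes is a system $a(\omega)=b$ of $k-1$ linear equations, to which each option contributes a vector in $\{-s,\dots,s\}^{k-1}$. For a constant $D$, the polytope
$$R_D=\operatorname{conv}\{\omega:a(\omega)\equiv b\pmod D\}$$
has a flow formulation of size $O(n)$. It suffices to show that, for a suitable $D$, every vertex $\bar\omega$ of $R_D\cap\{a=b\}$ is a convex combination of choices with $a(\omega)=b$.

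Write $\bar\omega=\sum_{l=1}^k\mu_l\omega^l$ as a convex combination of choices with $a(\omega^l)\equiv b$. Here $k$ terms suffice, since the multipliers are subject to $k$ equations. The *kind* of an item is the tuple $\tau=(\tau_1,\dots,\tau_k)$ of its contributions in $\omega^1,\dots,\omega^k$. Let $N_\tau$ be the number of items of kind $\tau$, and consider the system
$$\sum_lm_{\tau,l}=N_\tau\quad\text{for all possible }\tau,\qquad\sum_{\tau,l}m_{\tau,l}\,\tau_l=b',\qquad m\ge0.$$
Its matrix depends only on $k$ and $s$. Let $D$ be the modulus that [8] gives for this matrix.

For $b'=a(\omega^l)$, setting $m_{\tau,l}=N_\tau$ and all other entries to zero gives an integer solution. These right-hand sides are congruent to the one with $b'=b$, and they average to it with weights $\mu_l$. By the cited theorem, $(\mu_lN_\tau)_{\tau,l}$ is the mean of a random integer solution $m$ for $b'=b$.

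Given $m$, split the items of each kind $\tau$ uniformly at random into parts of sizes $m_{\tau,1},\dots,m_{\tau,k}$. Give the items of part $l$ their options in $\omega^l$. The resulting choice satisfies $a(\omega)=b$ and has mean $\bar\omega$. ∎

## V. Conclusion

For fixed $k$ and $q\le(1-\varepsilon)n$, the smallest exact linear formulation of the balanced vertex $k$-separator polytope of a path has size $\Theta(n^k)$. The number of classes determines the exponent, and even a tolerance of $0.99n$ does not lower it. In particular, neither model of [6] can be completed by $f(k)\,n^{O(1)}$ inequalities in its vertex and edge variables, even with auxiliary variables and even on paths.

The lower bounds concern the whole polytope, and hence arbitrary linear objectives. They do not say that the unit-weight problem on a path is hard. They are also asymptotic, as the constant in Proposition 2 is very small. Two questions remain open: the exact exponent for star forests, which lies between $k-1$ and $k$, and whether trees can require an exponent larger than $k$.

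## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, *Improved bounds for the sunflower lemma*, Annals of Mathematics, 194:795–815, 2021.

[2] E. Balas, *Disjunctive programming: properties of the convex hull of feasible points*, Discrete Applied Mathematics, 89:3–44, 1998.

[3] E. Balas and C. de Souza, *The vertex separator problem: a polyhedral investigation*, Mathematical Programming, 103:583–608, 2005.

[4] K. Bringmann, A. Dürr, and K. Węgrzycki, *Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling*, arXiv:2603.12999, 2026.

[5] G. Cohen and A. Lempel, *Linear intersecting codes*, Discrete Mathematics, 56:35–43, 1985.

[6] D. Cornaz, F. Furini, M. Lacroix, E. Malaguti, A. R. Mahjoub, and S. Martin, *Mathematical formulations for the balanced vertex k-separator problem*, Proceedings of CoDIT, IEEE, 2014.

[7] D. Cornaz, F. Furini, M. Lacroix, E. Malaguti, A. R. Mahjoub, and S. Martin, *The vertex k-cut problem*, Discrete Optimization, 31:8–28, 2019.

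[8] F. Eisenbrand and T. Rothvoss, *A parameterized linear formulation of the integer hull*, Proceedings of SODA, 2026; arXiv:2501.02347.

[9] N. G. Kinnersley, *The vertex separation number of a graph equals its path-width*, Information Processing Letters, 42:345–350, 1992.

[10] P. Kolman and H. R. Tiwary, *Min-max connected multiway cut*, arXiv:2602.13861, 2026.

[11] M. Kwan, L. Sauermann, and Y. Zhao, *Extension complexity of low-dimensional polytopes*, arXiv:2006.08836, 2020.

[12] R. K. Martin, R. L. Rardin, and B. A. Campbell, *Polyhedral characterization of discrete dynamic programming*, Operations Research, 38:127–138, 1990.

[13] N. Pelleriti and S. Pokutta, *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, arXiv:2612.35578, 2026.

[14] S. Pokutta and M. Van Vyve, *A note on the extension complexity of the knapsack polytope*, Operations Research Letters, 41:347–350, 2013.

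[15] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.

[16] H. R. Tiwary, V. Verdugo, and A. Wiese, *On the extension complexity of scheduling*, arXiv:1902.10271, 2019.

[17] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, Journal of Computer and System Sciences, 43:441–466, 1991.
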